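# Coarsening at Random with Sensors of Linear Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning on an observed event is justified precisely when the observation is coarsened at random (CAR). Grünwald and Halpern gave a procedure whose outputs are exactly the CAR distributions, but its probabilities must be tuned to satisfy a system of equations. Gill and Grünwald removed the tuning by using sensors with hidden states. On $n$ worlds, their sensors may need $n^{(1/2+o(1))n}$ states per world, a number called the *height*. We give a sequential procedure that needs no tuning, generates exactly the CAR distributions, and has height $2n-4$. Its sensors use fewer than $\log_2 n+2$ fair coin tosses on average. The height $2n-4$ is optimal for coins, and no choice of dice brings it below $n-1$. With unbounded height, the characterization extends to countable spaces, where both earlier ones fail. We also determine, up to constant factors and for every height up to $n^{(1/2-\eta)n}$, how much error or rejection the earlier sensors must incur.

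## 1 Introduction

An agent who is told that the true world lies in a set $U$ would like simply to condition on $U$. Whether she may do so depends on how the message was selected. Conditioning is correct when the probability of being told $U$ is the same in all worlds of $U$. This is the CAR condition of Heitjan and Rubin (1991). To judge whether CAR is plausible in an application, one wants to know what kinds of experiment produce it.

One such experiment is to choose a partition of the worlds, independently of the true world, and report the cell that contains the true world. Not every CAR distribution arises in this way.

**Example 1.1** (Gill, van der Laan, and Robins 1997): A prize lies behind one of three doors. A host tosses a fair coin to choose one of the two empty doors, and opens it. Each pair of doors is left closed with probability $1/2$ in both of its worlds, so CAR holds. But no partition of three doors consists of pairs. ∎

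Gill, van der Laan, and Robins asked for a natural procedure that accounts for every CAR distribution. Grünwald and Halpern (2003) answered with a procedure called CARgen\*, which reads randomly chosen partitions and may discard a reading. The probability of discarding has to be exactly the same in every world, so a small change in the parameters can destroy CAR. Jaeger (2005) studied this fragility and showed that procedures that are robust in his sense produce only mixtures of partitions.

Gill and Grünwald (2008) obtained a procedure that needs no tuning by admitting fair dice, like the coin in Example 1.1. A sensor of *height* $k$ is a collection of sets that covers each world $k$ times, and it reports one of the sets containing the true world, chosen uniformly. Mixtures of these sensors give exactly the CAR distributions. Gill and Grünwald also showed that exponential height can be necessary, and saw in this a reason to doubt that CAR is meaningful in full generality. Results of Alon and Vũ (1997) on indecomposable hypergraphs put the worst case on $n$ worlds at $n^{(1/2+o(1))n}$. (For missing data, Mathur et al. (2026) give a mechanistic characterization of a different, graphical kind.)

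It thus appears that one must accept either tuning or enormous height. We show that neither is needed. If a sensor may leave some of its hidden states undecided and pass them on to another round, then height $2n-4$ suffices, with a fair coin as the only die. The construction runs the sampling method of Knuth and Yao (1976) in all worlds at once, on the extreme points studied by Gill and Grünwald. We prove that $2n-4$ is the exact threshold for coins.

We then ask what can be done with a height $k$ that is too small. For the sensors of Gill and Grünwald, the worst-case error in total variation has order
$$\min\Big\{1,\sqrt{\ln(en/k)/k}\Big\}\quad\text{for }k\le n,\qquad\qquad \sqrt n/k\quad\text{for }n\le k\le n^{(1/2-\eta)n}.$$
The sequential procedure has the same order of error until $k$ reaches a constant fraction of $n$. By $k=2n-4$ its error is zero.

Section 2 fixes the model and describes the earlier procedures. Section 3 presents the new procedure and the main theorem. Section 4 treats approximation and rejection, and Section 5 compares the procedures. The proofs are in the appendix.

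## 2 Mechanisms and Sensors

### 2.1 The CAR condition

Let $W$ be a set of worlds, finite except in Section 3.3, and let $O$ be a set of nonempty subsets of $W$, the possible observations. A *run* is a pair $(w,U)$ with $w\in U\in O$. We write $X_W$ and $X_O$ for its two components.

Given a distribution $\Pr$ on runs, let $P_W$ be its marginal on $W$, let $V$ be the support of $P_W$, and let $n=|V|$. Then $\Pr$ *satisfies CAR* if, for each $U$, the number $\Pr(X_O=U\mid X_W=w)$ is the same for all $w\in U\cap V$.

For a vector $x$ indexed by the subsets of $W$ that meet $V$, write
$$x[w]=\sum_{U\ni w}x(U)\qquad(w\in V).$$
A *mechanism* is a vector $\gamma\ge0$ with $\gamma[w]=1$ for all $w\in V$. Thus $\Pr$ satisfies CAR if and only if there is a mechanism $\gamma$ with $\Pr(w,U)=P_W(w)\gamma(U)$ whenever $w\in U\cap V$.

The mechanisms form a polytope. At a vertex, the indicator vectors on $V$ of the sets of positive weight are linearly independent, since otherwise we could move in both directions along a dependence. In particular, there are at most $n$ such sets.

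### 2.2 Earlier procedures

A *uniform multicover of height $j$*, or multicover for short, is a nonnegative integer vector $y$ with $y[w]=j$ for all $w\in V$. Used as a sensor, it reports $U\ni w$ with probability $y(U)/j$. Let $\mathcal M_k$ be the convex hull of the mechanisms $y/j$ with $1\le j\le k$. The theorem of Gill and Grünwald says that every mechanism lies in some $\mathcal M_k$.

Now allow rejection. In each round, the experimenter draws a sensor from a fixed distribution and reads it. She discards the reading with a probability that depends on the sensor and the reading, and in that case tries again in the same world. The overall probability $q<1$ of discarding is required to be the same for all $w\in V$. With partitions as sensors, this is CARgen\*.

Let $x$ be the mechanism of the mixture of sensors. The probability of reading and keeping $U$ in one round is at most $x(U)$, so the output mechanism $\gamma$ satisfies $(1-q)\gamma\le x$. Conversely, if this inequality holds, then keeping $U$ with probability $(1-q)\gamma(U)/x(U)$ generates $\gamma$. The expected number of readings is $\rho=1/(1-q)$. So these sensors can generate $\gamma$ with $\rho$ expected readings if and only if
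$$\gamma\le\rho x.\tag{1}$$

## 3 Characterizing CAR with Linear Height

### 3.1 A procedure with tickets

A multicover of height $k$ can be pictured as follows. Every world holds $k$ tickets, and one ticket of the true world carries a hidden mark. The experimenter ties all the tickets into bundles, a bundle labelled $U$ consisting of one ticket from each world of $U$. She then learns which bundle holds the mark.

We let her leave some tickets out of the bundles. If no bundle holds the mark, she cuts the leftover tickets into pieces and continues.

**Definition 3.1:** A *schedule* is a sequence $(b_t,y_t)_{t\ge1}$, where the $b_t$ are integers with $b_1\ge1$ and $b_t\ge2$ for $t\ge2$, and the $y_t$ are nonnegative integer vectors. We require the ticket counts
$$d_0(w)=1,\qquad d_t(w)=b_t\,d_{t-1}(w)-y_t[w]\qquad(w\in V)$$
to be nonnegative. The *height* of the schedule is $\sup_{t,w}b_td_{t-1}(w)$, the largest number of tickets that a world ever holds. The schedule is *binary* if all $b_t=2$. We write $B_t=b_1\cdots b_t$, with $B_0=1$. ∎

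**Procedure CARgen†**

1. *Preparation.* Fix any distribution $P_W$ on $W$, and any distribution on schedules of height at most $k$.
2. *Generation.*
   - 2.1 Nature draws $w$ from $P_W$, and the experimenter independently draws a schedule. Each world of $V$ receives one ticket, and the ticket of $w$ is secretly marked. Set $t=1$.
   - 2.2 Cut every ticket into $b_t$ new tickets. The mark passes to a uniformly chosen piece of the marked ticket.
   - 2.3 For each $U$, form $y_t(U)$ bundles labelled $U$, each with one ticket from every world of $U\cap V$. The bundles are disjoint and are filled by a fixed rule that ignores the mark.
   - 2.4 If the mark is in a bundle labelled $U$, output $(w,U)$ and stop. Otherwise throw away the bundles, increase $t$, and go to 2.2.

The procedure of Gill and Grünwald is the case where no tickets are left after the first round.

**Example 3.2:** Let $W=\{0,1,2,3,4\}$. Give weight $1/5$ to each of the sets $012$, $013$, $023$, weight $2/5$ to $04$, and weight $3/5$ to $1234$. This mechanism is generated by repeating four binary rounds.

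| round | tickets after cutting | bundles | tickets left |
|---|---|---|---|
| 1 | (2,2,2,2,2) | 1234 | (2,1,1,1,1) |
| 2 | (4,2,2,2,2) | 04 | (3,2,2,2,1) |
| 3 | (6,4,4,4,2) | 012, 013, 023, 04 | (2,2,2,2,1) |
| 4 | (4,4,4,4,2) | 012, 013, 023, 1234 | (1,1,1,1,1) |

The first round is inconclusive with probability $1$ in world $0$ and probability $1/2$ elsewhere. CARgen\* forbids such an imbalance. Here the ticket counts record it, and later rounds make up for it. ∎

### 3.2 When the procedure generates every CAR distribution

Grünwald and Halpern ask that each step of the experimenter depend only on what she knows. CARgen† meets this requirement. She cuts and bundles tickets without knowing the true world, and the sensor in step 2.4 is a partition of the tickets. As in the procedure of Gill and Grünwald, the hidden die must be fair.

The probabilities chosen in step 1 are subject to no equation. Nor does a schedule need advance planning. In each round the experimenter may form whatever bundles the tickets allow, and then add singleton bundles until no world has more than $k/2$ tickets left. She can then always continue with $b_{t+1}=2$. (Using only labels from a prescribed set $O$ is an extra restriction, as it is for multicovers.)

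**Theorem 3.3:** *Let $n\ge3$.*

*(a) For every $k$ and every choice in step 1, CARgen† halts with probability 1. Its output satisfies CAR and has marginal $P_W$.*

*(b) Every distribution on runs that satisfies CAR is the output distribution of CARgen† for a finite mixture of eventually periodic binary schedules of height at most $2n-4$. In every world of $V$, the expected number of rounds is at most $\log_2(n-2)+2$.*

*(c) Some mechanism on $n$ worlds cannot be generated with binary schedules of height less than $2n-4$. Some mechanism on $n$ worlds cannot be generated with any schedules of height less than $n-1$.*

The proof of (b) also shows that the experimenter need not count rounds. In each schedule that it uses, the next bundles are a function of the current ticket counts.

### 3.3 Beyond finite spaces

Now let $W$ and $O$ be countable. We drop the bound on height, and call a schedule *vanishing* if $d_t(w)/B_t\to0$ for every $w\in V$. This holds, for example, if the ticket count of each world grows subexponentially.

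**Theorem 3.4:**

*(a) If $W$ and $O$ are countable, a distribution on runs satisfies CAR if and only if it is the output distribution of CARgen† for a vanishing binary schedule.*

*(b) There is a mechanism on a countable set of worlds that no distribution on multicovers generates, even with rejection and with no bound on the heights. In particular, CARgen\* does not generate it. Its observations are finite, and each world lies in finitely many of them.*

## 4 When the Height Is Too Small

In this section $V=W$.

### 4.1 Approximation

The distance between two mechanisms is
$$\operatorname{dist}(\gamma,x)=\max_w\ \tfrac12\sum_{U\ni w}|\gamma(U)-x(U)|.$$
This is the total variation distance between the two distributions on runs, maximized over $P_W$. Let $\mathcal T_k\supseteq\mathcal M_k$ be the set of mechanisms generated by CARgen† with height at most $k$. The worst-case errors on $n$ worlds are
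$$\varepsilon_{\mathcal M}(n,k)=\sup_\gamma\inf_{x\in\mathcal M_k}\operatorname{dist}(\gamma,x),\qquad \varepsilon_{\mathcal T}(n,k)=\sup_\gamma\inf_{x\in\mathcal T_k}\operatorname{dist}(\gamma,x).$$
Put
$$\varphi(n,k)=\begin{cases}\sqrt{\ln(en/k)/k}&\text{if }k\le n,\\ \sqrt n/k&\text{if }k\ge n.\end{cases}$$

**Theorem 4.1:** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For all $n$ and $k$, $\ \varepsilon_{\mathcal T}(n,k)\le\varepsilon_{\mathcal M}(n,k)\le C\min\{1,\varphi(n,k)\}$.*

*(b) If $k\le2^{-18}n$, then $\varepsilon_{\mathcal T}(n,k)\ge c\min\{1,\varphi(n,k)\}$.*

*(c) For each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that, for all sufficiently large $n$ and all $k\le n^{(1/2-\eta)n}$,*
$$\varepsilon_{\mathcal M}(n,k)\ge c_\eta\min\{1,\varphi(n,k)\}.$$

The exponent $1/2$ in (c) cannot be increased. By Cramer's rule and Hadamard's inequality, the coordinates of a vertex have a common denominator of at most $n^{n/2}$. So $\varepsilon_{\mathcal M}(n,k)=0$ for $k\ge n^{n/2}$.

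For a small fixed accuracy $\delta$ and large $n$, the height needed is therefore of order $\delta^{-2}\ln n$, whether or not several rounds are allowed. For exact generation the extra rounds are essential. At height $2n-4$, where $\varepsilon_{\mathcal T}$ vanishes, $\varepsilon_{\mathcal M}$ still has order $n^{-1/2}$.

### 4.2 Rejection

Instead of accepting an error, we may accept tuned rejection. Let $\rho(n,k)$ be the least $\rho$ such that every mechanism on $n$ worlds satisfies (1) for some $x\in\mathcal M_k$. Then $\rho(n,k)-1$ is the expected number of discarded readings needed in the worst case.

**Theorem 4.2:** *Fix $\eta\in(0,1/2)$. For sufficiently large $n$, up to factors depending only on $\eta$,*
$$\rho(n,k)-1\asymp\begin{cases}n^{1/(k+1)}&\text{if }1\le k\le\ln n,\\ \varphi(n,k)&\text{if }\ln n\le k\le n^{(1/2-\eta)n}.\end{cases}$$

In particular, the best parameters for CARgen\* use $\Theta(\sqrt n)$ readings in the worst case. The parameters of Grünwald and Halpern use $1/\min_U P_W(U)$ readings, where $U$ ranges over the observations of positive probability. That number has no bound in terms of $n$.

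The quantity $\rho(n,k)$ is closely related to the integrality gap of set packing with capacity $k$ (see Carr and Vempala 2002). In that setting, the order $n^{1/(k+1)}$ is known (Srinivasan 1999), and the upper bound $O(\sqrt{(\ln n)/k})$ for $k\ge\ln n$ comes from randomized rounding (Raghavan and Thompson 1987). We claim no novelty for those two bounds. What this section adds is the sharp form $\ln(en/k)$, the order $\sqrt n/k$ up to superexponential heights, and lower bounds that hold in total variation and, in Theorem 4.1(b), for any number of rounds.

## 5 Discussion

The following table compares the three procedural characterizations of CAR. Heights and numbers of rounds refer to the worst mechanism on $n$ worlds.

| procedure | tuned probabilities | height | expected rounds | extends to countable $W$ |
|---|---|---|---|---|
| CARgen\* | yes | $1$ | $\Theta(\sqrt n)$ | no |
| multicovers | no | $n^{(1/2+o(1))n}$ | $1$ | no |
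| CARgen†, binary | no | $2n-4$ | less than $\log_2n+2$ | yes |

The large heights found by Gill and Grünwald are a cost of finishing in one round. They do not show that CAR requires many hidden states. This does not make CAR a plausible assumption in any given application. The procedure still relies on an exactly fair coin, and its schedules may have long periods.

Two questions remain open. With arbitrary dice, the least height that generates every mechanism lies between $n-1$ and $2n-4$, and we do not know its value. We have also not determined the order of $\varepsilon_{\mathcal T}(n,k)$ for $2^{-18}n<k<2n-4$.

## Appendix: Proofs

Each theorem is recalled briefly before its proof. We write $\{u\}=u-\lfloor u\rfloor$ for the fractional part, and apply floors to vectors coordinatewise. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\|\cdot\|$ is the Euclidean norm.

**Lemma A.1:** *Fix a vanishing schedule, and put $x=\sum_{t\ge1}y_t/B_t$.*

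*(a) In world $w$, the procedure is still running after round $t$ with probability $d_t(w)/B_t$, and it outputs each $U\ni w$ with probability $x(U)$. The vector $x$ is a mechanism.*

*(b) If the height is at most $k$, then for all $w\in V$ and $0<\theta\le1$,*
$$\sum_{U\ni w,\ x(U)<\theta}x(U)\le k\theta.$$

**Proof:** The tickets and bundles are determined by the schedule. Consider a ticket of $w$ that is present after the cutting in round $t$. By induction on $t$, the probability that round $t$ is reached with the mark on this ticket is $1/B_t$. Of these tickets, $y_t(U)$ go into bundles labelled $U$, for each $U\ni w$, and $d_t(w)$ are left over. This gives both probabilities. The recursion for $d_t$ yields
$$\frac{d_t(w)}{B_t}=1-\sum_{s\le t}\frac{y_s[w]}{B_s},\tag{2}$$
so $x[w]=1$.

For (b), let $t\ge0$ be the last index with $B_t\le1/\theta$. Every label used in the first $t$ rounds has $x(U)\ge\theta$. Hence the sum is at most
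$$d_t(w)/B_t=b_{t+1}d_t(w)/B_{t+1}\le k\theta.\qquad∎$$

**Theorem 3.3:** *(a) CARgen† generates only CAR distributions. (b) Binary schedules of height at most $2n-4$ generate all of them, in at most $\log_2(n-2)+2$ expected rounds. (c) Height $2n-4$ is necessary for binary schedules, and height $n-1$ for general ones.*

**Proof:** A schedule of finite height is vanishing, because $B_t\ge2^{t-1}$. Since a mixture of mechanisms is a mechanism, (a) follows from Lemma A.1.

For (b), write the mechanism of the given distribution as a finite mixture of vertices, with positive coefficients. These vertices are supported in $O$, and it suffices to generate each of them.

Let $\gamma$ be a vertex. We claim that each $w\in V$ lies in at most $n-1$ sets of its support. Otherwise the support has exactly $n$ sets, all containing $w$. Their weights then sum to $1$, so each of them contains all of $V$. This contradicts linear independence.

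Define a binary schedule by
$$y_1=\lfloor2\gamma\rfloor,\qquad y_t=\lfloor2^t\gamma\rfloor-2\lfloor2^{t-1}\gamma\rfloor\quad(t\ge2).\tag{3}$$
These vectors are nonnegative, and $\sum_{s\le t}2^{-s}y_s=2^{-t}\lfloor2^t\gamma\rfloor$ converges to $\gamma$. By (2),
$$d_t(w)=\sum_{U\ni w}\{2^t\gamma(U)\}\qquad(t\ge1).\tag{4}$$
This is a nonnegative integer, and by the claim it is less than $n-1$. So $d_t(w)\le n-2$, which also holds for $t=0$. Thus (3) is a schedule of height at most $2n-4$, and it generates $\gamma$.

By linear independence, there is a unique vector $f$ on the support of $\gamma$ with $f[w]=d_t(w)$ for all $w$. It is $\gamma$ for $t=0$ and $\{2^t\gamma\}$ for $t\ge1$. In both cases $y_{t+1}=\lfloor2f\rfloor$. So the next bundles are a function of the counts, and the schedule is eventually periodic.

Write $n-2=2^{j+u}$ with $j$ an integer and $0\le u<1$. The expected number of rounds is at most
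$$\sum_{t\ge0}\min\{1,(n-2)2^{-t}\}=j+1+2^u\le j+u+2.$$
This proves (b).

For (c), take $V=W$. Suppose that a mixture of schedules generates a mechanism $\gamma$ whose support is linearly independent. Almost every schedule in the mixture has its mechanism supported within the support of $\gamma$, and so generates $\gamma$ itself. It therefore suffices to consider one schedule that generates $\gamma$. The vector $B_t\sum_{s\le t}y_s/B_s$ is integral and at most $B_t\gamma$, so (2) gives
$$d_t(w)\ge\sum_{U\ni w}\{B_t\gamma(U)\}.\tag{5}$$

First give weight $1/(n-1)$ to each set of $n-1$ worlds. These sets are linearly independent. Let $t$ be the first round in which a bundle is formed. Then $1/B_t\le1/(n-1)$, and every world holds $B_t$ tickets after the cutting in that round. So the height is at least $n-1$. This proves the second assertion, and also the first when $n=3$.

Now let $m=n-1\ge3$, and let $2^t$ be the least power of two that is at least $m-1$. Then $t\ge1$ and $2^t\le2m-4$. Put $s=2^t+1$ and $\ell=2m-s$, so that $\ell$ is odd and $3\le\ell\le m$.

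Let $E_1,\dots,E_\ell$ be the edges of a cycle on $\{1,\dots,\ell\}$, and put $a_i=1$ for $i\le\ell$. For $\ell<i\le m$, let $E_i$ be the singleton containing $i$, and put $a_i=2$. The indicators of $E_1,\dots,E_m$ are linearly independent because the cycle is odd. Moreover,
$$\sum_ia_i\mathbf 1_{E_i}=2\cdot\mathbf 1,\qquad\sum_ia_i=s.$$

On $W=\{0,1,\dots,m\}$, give $U_i=E_i\cup\{0\}$ weight $a_i/s$, and give $U_0=\{1,\dots,m\}$ weight $1-2/s$. This is a mechanism. To check independence, suppose that $\sum_{i=0}^mc_i\mathbf 1_{U_i}=0$. The worlds $1,\dots,m$ force $c_i=-c_0a_i/2$ for $i\ge1$, and world $0$ then forces $c_0=0$.

For a binary schedule $B_t=s-1$, so (5) gives
$$d_t(0)\ge\sum_{i=1}^m\Big\{\frac{(s-1)a_i}{s}\Big\}=\sum_{i=1}^m\Big(1-\frac{a_i}s\Big)=n-2.$$
After the next cutting, world $0$ holds at least $2n-4$ tickets. ∎

The next example is used twice.

**Lemma A.2:** *Let $k\ge1$ and $a\ge2$ be integers. Suppose that $V$ contains the set $W_{k,a}$ of all $(k+1)$-element subsets of $\{1,\dots,a(k+1)\}$, and let $U_i=\{w\in W_{k,a}:i\in w\}$. Then $\sum_ix(U_i)\le a$ for every mechanism $x$, and $\sum_ix(U_i)\le1$ if $x$ comes from a multicover of height at most $k$.*

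**Proof:** Each $U_i$ contains a fraction $1/a$ of $W_{k,a}$, so averaging $x[w]=1$ over $W_{k,a}$ gives the first bound. For $j\le k$, any $j+1$ of the sets $U_i$, with repetitions allowed, have a world in common. Hence a multicover $y$ of height $j$ has $\sum_iy(U_i)\le j$. ∎

Giving each $U_i$ weight $1/(k+1)$ defines a mechanism $\gamma_{k,a}$ on $W_{k,a}$, of total weight $a$.

**Theorem 3.4:** *On countable spaces, (a) vanishing binary schedules generate exactly the CAR distributions, and (b) multicovers do not, even with rejection.*

**Proof:** Lemma A.1(a) holds with the same proof, and gives one direction of (a). For the other, apply (3) directly to the given mechanism. The counts (4) are nonnegative and at most $2^t$. Since $2^{-t}\{2^t\gamma(U)\}\le\gamma(U)$, dominated convergence gives $2^{-t}d_t(w)\to0$. So the schedule is vanishing, and it generates $\gamma$.

For (b), let $V=W$ be the disjoint union of the sets $W_{k,k+1}$ for $k\ge1$, and let $\gamma$ equal $\gamma_{k,k+1}$ on the $k$th part. Suppose that (1) holds for a mixture $x$ of multicovers and a finite $\rho$. Let $p_k$ be the probability that the height exceeds $k$, so that $p_k\to0$. Summing (1) over the sets $U_i$ of the $k$th part and using Lemma A.2, we get
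$$k+1\le\rho\,\big(1+(k+1)p_k\big).$$
This is false for large $k$. ∎

From now on $V=W$ is finite. If $\gamma\le\rho x$, then $\operatorname{dist}(\gamma,x)\le1-1/\rho$. Hence
$$\varepsilon_{\mathcal T}(n,k)\le\varepsilon_{\mathcal M}(n,k)\le1-1/\rho(n,k).\tag{6}$$

A *$k$-packing* is a nonnegative integer vector $y$ with $y[w]\le k$ for all $w$. Adding singletons completes it to a multicover of height $k$. So if $Y$ is a random $k$-packing, then $\mathbb EY/k\le x$ for some $x\in\mathcal M_k$.

Put $g(s)=\sqrt{s\ln(en/s)}$. This function increases on $[1,n]$, and $k\varphi(n,k)=g(\min\{k,n\})$. For the upper bounds we use two published results.

- (Spencer 1985) For any $n$ subsets of a ground set of size $s\le n$, there is a colouring of the ground set by $\pm1$ whose sum over each subset has absolute value $O(g(s))$.
- (McDiarmid 1989) If $f:\{\pm1\}^m\to\mathbb R$ changes by at most $1$ when one coordinate changes, then under the uniform distribution $\Pr(f\le\mathbb Ef-u)\le e^{-2u^2/m}$ for $u\ge0$.

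The following lemma applies Spencer's partial colouring method with a bound on the subsets in place of the ground set.

**Lemma A.3:** *There is an absolute constant $C_0$ such that the following holds for $1\le s\le n$. Given $n$ subsets, each of size at most $s$, of a ground set of size $m\le n$, some $\pm1$ colouring has sum at most $C_0g(s)$ in absolute value over each subset.*

**Proof:** We may assume $m\ge1$. Let $u=s^2/(6n^2)$, and define $\lambda>0$ by $e^{-\lambda^2/4}=u$. Then $\lambda\sqrt s\le\sqrt8\,g(s)$.

Choose a colouring $\chi$ uniformly. For each subset $R$, let $Z_R$ be the integer nearest to $\chi(R)/(2\lambda\sqrt s)$, with ties broken toward zero. By Hoeffding's inequality, $\Pr(Z_R\ne0)\le2u^2$, and $\Pr(Z_R=j)\le u^{2(2|j|-1)^2}$ for $j\ne0$. Use $-p\ln p\le1-p$ for the value $0$, and $-p\ln p\le\sqrt p$ for the other values. The entropy of $Z_R$, in nats, is then at most
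$$2u^2+2\sum_{j\ge1}u^{(2j-1)^2}\le3u.$$
The vector $(Z_R)_R$ thus has entropy at most $3nu=s^2/(2n)$. So it is constant on a set $F$ of colourings of probability at least $e^{-s^2/(2n)}$.

Let $f$ be the Hamming distance to $F$. McDiarmid's inequality gives
$$e^{-s^2/(2n)}\le\Pr(f\le0)\le e^{-2(\mathbb Ef)^2/m},$$
so $\mathbb Ef\le s/2$. The same holds for the distance to $-F$. Hence $F$ and $-F$ are within distance $s$ of each other. That is, some $\chi',\chi''\in F$ agree in at most $s$ coordinates.

The vector $(\chi'-\chi'')/2$ colours all the other coordinates, and its sum over each subset is at most $\lambda\sqrt s$ in absolute value. Colour the remaining coordinates by Spencer's theorem. ∎

We now round one binary digit at a time, as in Lovász, Spencer, and Vesztergombi (1986), with random signs to preserve the mean (see Doerr 2006).

**Proposition A.4:** *For all $n$ and $k$, $\ 1-1/\rho(n,k)\le3C_0\varphi(n,k)$.*

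**Proof:** Put $\kappa=\min\{k,n\}$ and $\Delta=3C_0g(\kappa)$. We may assume $\Delta<k$. It suffices to show that, for every mechanism $\gamma$, the vector $(k-\Delta)\gamma$ lies in the convex hull of the $k$-packings. By convexity we may take $\gamma$ to be a vertex. All vectors below are supported on the at most $n$ sets of its support.

Fix $L$ and start with $z_L=2^{-L}\lfloor2^L(k-\Delta)\gamma\rfloor$. For $j=L,\dots,1$, suppose that $2^jz_j$ is a nonnegative integer vector and that $z_j[w]\le k$ for all $w$. Call $U$ *odd* if $2^jz_j(U)$ is odd. Each world lies in at most $s_j=\min\{2^jk,n\}$ odd sets, and $\kappa\le s_j\le2^j\kappa$. Lemma A.3 gives a colouring $\chi$ of the odd sets with
$$|\chi[w]|\le C_0g(s_j)\le C_02^{j/2}g(\kappa)\qquad\text{for all }w.$$
Extend $\chi$ by zero, and let $z_{j-1}=z_j\pm2^{-j}\chi$ with a fair random sign. Then $2^{j-1}z_{j-1}$ is a nonnegative integer vector. The total increase at any world since the start is at most $C_0g(\kappa)\sum_{i\ge1}2^{-i/2}\le\Delta$. So $z_{j-1}[w]\le k$, and the process continues.

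The result $z_0$ is a random $k$-packing with mean $z_L$. There are finitely many $k$-packings, so their convex hull is closed, and we may let $L\to\infty$. ∎

The lower bounds need a version of Kashin's (1977) embedding with balanced sign vectors. For $\xi\in\mathbb R^h$, let $\xi^\circ$ be $\xi$ with its mean subtracted from each coordinate. We use the contraction inequality (Ledoux and Talagrand 1991, Section 4.2) in the following form: for a bounded set $T\subseteq\mathbb R^N$ and independent fair signs $\tau_i$,
$$\mathbb E\sup_{u\in T}\sum_i\tau_i|u_i|\le\mathbb E\sup_{u\in T}\sum_i\tau_iu_i.$$

**Lemma A.5:** *Let $h\ge2$ be even and $N=100h$. There are $\sigma_1,\dots,\sigma_N\in\{\pm1\}^h$, each with coordinate sum zero, such that*
$$\frac1N\sum_{i=1}^N|\sigma_i\cdot\xi|\ge\frac15\|\xi^\circ\|\qquad\text{for all }\xi\in\mathbb R^h.$$

**Proof:** It suffices to treat unit vectors $\xi$ of mean zero. Generate $\sigma$ by pairing the coordinates uniformly at random and giving the members of each pair opposite signs, with an independent fair choice for each pair.

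Let $Q$ be the sum of $(\xi_j-\xi_{j'})^2$ over the pairs. Then $Q\le2$ and $\mathbb EQ=h/(h-1)\ge1$. Given the pairing, $\sigma\cdot\xi$ has second moment $Q$ and fourth moment at most $3Q^2$. Hölder's inequality therefore gives
$$\mathbb E|\sigma\cdot\xi|\ge\mathbb E\sqrt{Q/3}\ge\mathbb EQ/\sqrt6\ge1/\sqrt6.$$
For independent copies $\sigma_1,\dots,\sigma_N$, symmetrization and contraction give
$$\mathbb E\sup_\xi\Big(\mathbb E|\sigma\cdot\xi|-\frac1N\sum_i|\sigma_i\cdot\xi|\Big)\le\frac2N\,\mathbb E\Big\|\sum_i\tau_i\sigma_i\Big\|\le2\sqrt{h/N}=\frac15.$$
Since $1/\sqrt6>2/5$, some choice of the $\sigma_i$ works. ∎

Taking $\xi$ to be a difference of two coordinate vectors shows that the columns of $(\sigma_{ij})$ are distinct. So the sets built from different columns below are distinct. Whenever a construction uses fewer than $n$ worlds, we add further worlds and give their singletons weight $1$.

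**Proposition A.6:** *If $\ell\ge2$ is even and $n\ge2^{\ell+16}k$, then*
$$\varepsilon_{\mathcal T}(n,k)\ge\min\Big\{\frac18,\ \frac1{160}\sqrt{\ell/k}\Big\}.$$

**Proof:** Apply Lemma A.5 with $h=512k$. The *main* worlds are the pairs $(i,\tau)$ with $1\le i\le N$ and $\tau\in\{\pm1\}^\ell$. The *auxiliary* worlds are the subsets $I\subseteq\{1,\dots,\ell\}$ of size $\ell/2$. There are at most $(N+1)2^\ell\le n$ worlds in all. For $1\le p\le\ell$ and $1\le j\le h$, let
$$U_{pj}=\{(i,\tau):\tau_p\sigma_{ij}=1\}\cup\{I:p\in I\}.$$
Each main or auxiliary world lies in $\ell h/2$ of these sets, so the weights $2/(\ell h)$ define a mechanism $\gamma$. Each set contains half of the main worlds.

Let $x$ be the mechanism of one schedule of height at most $k$. Put
$$\xi_p=(x(U_{pj}))_{j\le h},\qquad S_p=\sum_jx(U_{pj}),\qquad s=1-\tfrac12\sum_pS_p.$$
Then $s\ge0$ is the probability that, in a uniformly chosen main world, $x$ produces an observation outside the support of $\gamma$. We bound $s$ from below.

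The sets $U_{pj}$ containing $(i,\tau)$ have total $x$-weight $1-s+\frac12\sum_p\tau_p\,\sigma_i\cdot\xi_p$, which is at most $1$. Maximizing over $\tau$ gives $2s\ge\sum_p|\sigma_i\cdot\xi_p|$. Averaging over $i$, we obtain
$$10s\ge\sum_p\|\xi_p^\circ\|\ge\sum_p\Big(\|\xi_p\|-\frac{S_p}{\sqrt h}\Big)\ge\sum_p\|\xi_p\|-\frac2{\sqrt h}.\tag{7}$$

Let $H_p$ be the sum of the entries of $\xi_p$ that are at least $1/(8k)$. Then $\|\xi_p\|^2\ge H_p/(8k)$. Averaging Lemma A.1(b) over the main worlds gives $\frac12\sum_p(S_p-H_p)\le\frac18$.

Suppose that $s\le1/8$. Then $\sum_pH_p\ge3/2$. The auxiliary worlds show that any $\ell/2$ of the $H_p$ sum to at most $1$. Hence the smallest $\ell/2$ of them are each at most $2/\ell$, and their sum is at least $1/2$. It follows that $\sum_p\sqrt{H_p}\ge\sqrt{\ell/8}$, so
$$\sum_p\|\xi_p\|\ge\tfrac18\sqrt{\ell/k}.$$
Since $2/\sqrt h\le\frac1{16}\sqrt{\ell/k}$, (7) gives $s\ge\sqrt{\ell/k}/160$.

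Thus $s$ is at least the claimed minimum for every schedule. As $s$ is affine in $x$, the same holds for every $x\in\mathcal T_k$. Finally, $s\le\operatorname{dist}(\gamma,x)$. ∎

For larger heights we need a mechanism that forces one weight to be very small, and does so stably. Call an invertible $r\times r$ matrix $A$ of zeros and ones, with a distinguished column $o$, an *$(r,\alpha,K)$-divider* if

- $A^{-1}\mathbf 1\ge0$,
- $(A^{-1}\mathbf 1)_o=\alpha>0$, and
- row $o$ of $A^{-1}$ has $\ell_1$ norm at most $K$.

Reading rows as worlds and columns as sets, $A^{-1}\mathbf 1$ is a mechanism. In particular $\alpha\le1$.

We use the theorem of Alon and Vũ (1997) that the largest absolute value of an entry in the inverse of an invertible $r\times r$ matrix of zeros and ones is $r^{(1/2+o(1))r}$. The first step below is close to their application to hypergraphs. The remaining steps make $K$ bounded.

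**Lemma A.7:** *Fix $\eta\in(0,1/2)$ and let $n$ be sufficiently large. For every $\beta\in[n^{-(1/2-\eta)n},1]$, there is an $(m,\alpha,7)$-divider with $m\le(1-\eta)n$ and $\beta/2<\alpha\le\beta$.*

**Proof:** *Step 1.* We show that for large $r$ there is an $(r,\alpha_r,r!)$-divider with
$$1/r!\le\alpha_r\le r^{-(1/2-o(1))r}.$$

Take a matrix $M$ of zeros and ones, of order $r-2$, whose inverse has an entry of absolute value $D\ge r^{(1/2-o(1))r}$. The sign matrix
$$M'=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&J-2M\end{pmatrix}$$
has Schur complement $-2M$. So it is invertible, and its inverse contains the block $-M^{-1}/2$. Choosing signs to match the relevant row, we find a sign vector $u$ with $\|M'^{-1}u\|_\infty\ge D/2$.

The kernel of the $(r-1)\times r$ sign matrix $(M'\ \ u)$ is spanned by $(-M'^{-1}u,1)$. Negating some columns gives a sign matrix $G$ whose kernel is spanned by a vector $v\ge0$ with $v_r=1$ and $\|v\|_1\ge D/2$.

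Let $A$ consist of the rows of $(G+J)/2$, followed by the complement of the first of these rows. Then $Av=\frac12\|v\|_1\mathbf 1$. If $A\xi=0$, then adding the first and last rows gives $\sum_j\xi_j=0$. Hence $G\xi=0$, so $\xi$ is a multiple of $v$, and therefore $\xi=0$. Thus $A$ is a divider with $o=r$ and $\alpha_r=2/\|v\|_1\le4/D$. By Cramer's rule, $\alpha_r\ge1/r!$ and the entries of $A^{-1}$ are at most $(r-1)!$ in absolute value.

*Step 2.* To *append* an $(r',\alpha',K')$-divider $A'$ to an $(r,\alpha,K)$-divider $A$, form
$$\begin{pmatrix}A&0&0\\ \mathbf e_o^T&1&0\\ 0&\mathbf 1&A'\end{pmatrix},$$
where $\mathbf e_o$ is a coordinate vector, and keep the distinguished column of $A'$. This matrix is invertible. For the right-hand side $\mathbf 1$, the solution is $(A^{-1}\mathbf 1,\ 1-\alpha,\ \alpha A'^{-1}\mathbf 1)\ge0$.

Let $z$ and $z'$ be the distinguished rows of $A^{-1}$ and $A'^{-1}$. The distinguished row of the new inverse is $(\alpha'z,\ -\alpha',\ z')$. So the new matrix is an
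$$\big(r+r'+1,\ \alpha\alpha',\ K'+\alpha'(K+1)\big)\text{-divider}.$$
The matrix $(1)$ is a $(1,1,1)$-divider. The triangle of Example 1.1 is a $(3,\frac12,\frac32)$-divider.

*Step 3.* Put $r=\lfloor n/\ln^2n\rfloor$ and $L=\lceil\log_2r!\rceil=o(n)$. For large $n$ we have $2^{-L}\le\alpha_r\le1/2$.

Let $p$ be the largest positive integer with $\alpha_r^p\ge2^L\beta$, or $p=0$ if there is none. Let $t\ge0$ be least such that $\alpha=2^{-t}\alpha_r^p\le\beta$. Since $\alpha_r^p\ge\beta$, we have $\alpha>\beta/2$. Since $\alpha_r^{p+1}<2^L\beta$, we have $t\le2L$. If $p\ge1$, then also $t\ge L$.

Start with $(1)$, append $p$ copies of the divider from Step 1, and then append $t$ triangles. By induction, $K\le2r!+1$ throughout the first stage. Each triangle replaces $K$ by $2+K/2$. The final value is therefore at most $4+2^{-L}(2r!+1)\le7$ if $p\ge1$, and at most $4$ if $p=0$.

Finally, $\ln r\sim\ln n$, so
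$$p\le\frac{\ln(1/\beta)}{\ln(1/\alpha_r)}\le(1-2\eta+o(1))\frac nr.$$
The order of the matrix is $1+p(r+1)+4t\le(1-2\eta+o(1))n$, uniformly in $\beta$. ∎

**Proposition A.8:** *For each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that, for sufficiently large $n$ and $2^{-18}n\le k\le n^{(1/2-\eta)n}$, we have $\varepsilon_{\mathcal M}(n,k)\ge c_\eta\sqrt n/k$.*

**Proof:** Put $h=2\lfloor2^{-16}\eta n\rfloor$ and $\beta=h/(8k)$. For large $n$, $1/k\le\beta\le1$. Take the divider $A$ of Lemma A.7, and let $z$ be row $o$ of $A^{-1}$. Take $\sigma_1,\dots,\sigma_N$ from Lemma A.5.

The worlds are the rows of $A$, one world $*$, and the pairs $(i,\tau)$ with $1\le i\le N$ and $\tau=\pm1$. Their number is at most $(1-\eta)n+1+200h\le n$. Define $\gamma$ by the following list of sets.

- The columns of $A$, with $*$ added to column $o$, have the weights $A^{-1}\mathbf 1$. Call the enlarged column $E$. Its weight is $\alpha$.
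- The set $F$, consisting of $*$ and all the pairs $(i,\tau)$, has weight $1-\alpha$.
- For $1\le j\le h$, the set $U_j=\{(i,\tau):\tau\sigma_{ij}=1\}$ has weight $2\alpha/h$.

Each pair $(i,\tau)$ lies in $h/2$ of the $U_j$, so $\gamma$ is a mechanism.

For any mechanism $x$, let $s_w\ge0$ be the total $x$-weight of the unlisted sets containing $w$. Put $\xi=(x(U_j))_{j\le h}$ and $S=\sum_j\xi_j$, and define
$$\Lambda=\sum_{w\text{ a row of }A}|z_w|s_w+s_*+\frac1N\sum_{i=1}^N\big(s_{(i,1)}+s_{(i,-1)}\big).$$

The equations $x[w]=1$ on the rows of $A$ give $x(E)=\alpha-\sum_wz_ws_w$. The world $*$ gives $1-x(F)=x(E)+s_*$. Each $U_j$ contains exactly one of $(1,1)$ and $(1,-1)$, so these two worlds give $S\le2(1-x(F))$. Also, $\sigma_i\cdot\xi=s_{(i,-1)}-s_{(i,1)}$. Combining these facts with Lemma A.5, we get
$$S\le2\alpha+2\Lambda,\qquad\|\xi^\circ\|\le5\Lambda.\tag{8}$$

We claim that every $x\in\mathcal M_k$ satisfies
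$$S\le5\sqrt h\,\Lambda.\tag{9}$$
Both sides are linear in $x$, so we may assume that $x$ comes from a single multicover. Each nonzero entry of $\xi$ is then at least $1/k$. If $S\le h/(2k)$, then
$$\|\xi^\circ\|^2=\|\xi\|^2-\frac{S^2}h\ge\frac Sk-\frac{S^2}h\ge\frac{S^2}h,$$
and the second inequality in (8) gives (9). Otherwise $S>4\beta\ge4\alpha$, and the first inequality in (8) gives $S\le4\Lambda$. This proves the claim.

Now let $x\in\mathcal M_k$ and $\delta=\operatorname{dist}(\gamma,x)$. Every $s_w$ occurring in $\Lambda$ is at most $\delta$, so $\Lambda\le(7+1+2)\delta$. Comparing $x$ with $\gamma$ in the worlds $(1,1)$ and $(1,-1)$ gives $S\ge2\alpha-2\delta$. By (9), $\alpha\le26\sqrt h\,\delta$. Since $\alpha>h/(16k)$, we conclude that $\delta\ge\sqrt h/(416k)$. ∎

**Theorem 4.1:** *(a) Both errors are $O(\min\{1,\varphi\})$. (b) This is sharp for $\varepsilon_{\mathcal T}$ when $k\le2^{-18}n$. (c) It is sharp for $\varepsilon_{\mathcal M}$ when $k\le n^{(1/2-\eta)n}$ and $n$ is large.*

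**Proof:** Part (a) follows from (6) and Proposition A.4.

For (b), apply Proposition A.6 with $\ell$ the largest even integer not exceeding $\log_2(n/k)-16$. Then $\ell\ge2$ and $\log_2(n/k)<\ell+18\le10\ell$, so $\ln(en/k)\le8\ell$.

For (c), use (b) and (6) when $k\le2^{-18}n$. Otherwise use Proposition A.8, together with $k\varphi(n,k)\le g(n)=\sqrt n$. ∎

**Theorem 4.2:** *For large $n$, $\rho(n,k)-1$ has order $n^{1/(k+1)}$ when $k\le\ln n$, and order $\varphi(n,k)$ when $\ln n\le k\le n^{(1/2-\eta)n}$.*

**Proof:** Write $\rho=\rho(n,k)$, $\varphi=\varphi(n,k)$, and $\nu=n^{1/(k+1)}$. We first show that
$$\nu/(2e)\le\rho\le12\nu.\tag{10}$$

For the lower bound, let $a=\lfloor\nu/e\rfloor$. If $a<2$, use $\rho\ge1$. Otherwise $|W_{k,a}|\le(ea)^{k+1}\le n$. Applying (1) and Lemma A.2 to $\gamma_{k,a}$ gives $\rho\ge a\ge\nu/(2e)$.

For the upper bound we use sampling with alteration (see Bansal et al. 2012). Fix $\gamma$ and put $R=n/\nu$. Since $\sum_U|U|\gamma(U)=n$, the sets of size greater than $R$ have total weight at most $\nu$. Each of them is a cell of some partition. So their part of $\gamma$ is at most $\nu x'$ for some $x'\in\mathcal M_1$.

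For the other sets, let $Z(U)$ be independent Poisson variables with means $\lambda\gamma(U)$, where $\lambda=k/(e(2R)^{1/k})$. Put $Y(U)=Z(U)$ if $Z[w]\le k$ for all $w\in U$, and $Y(U)=0$ otherwise. Then $Y$ is a $k$-packing. Each $Z[w]$ is Poisson with mean at most $\lambda$, so
$$\Pr(Z[w]\ge k)\le\lambda^k/k!\le1/(2R).$$
Size-biasing a Poisson variable adds one to it. Therefore
$$\mathbb EY(U)=\lambda\gamma(U)\Pr\big(Z[w]\le k-1\text{ for all }w\in U\big)\ge\lambda\gamma(U)/2.$$
So this part of $\gamma$ is at most $(2k/\lambda)x''\le4e\nu x''$ for some $x''\in\mathcal M_k$. As $\mathcal M_k$ is convex and $1+4e<12$, (10) follows.

Suppose that $k\le\ln n$. Then $\varphi^2\ge1/2$ for large $n$, so (6) and Theorem 4.1(b) bound $1-1/\rho$ below by a positive constant. Thus $\rho-1\asymp\rho\asymp\nu$.

Suppose that $k\ge\ln n$. Then $\varphi\le1$ for large $n$, and (6) and Theorem 4.1(c) give $\rho-1\ge c_\eta\varphi$. If $3C_0\varphi\le1/2$, Proposition A.4 gives $\rho-1\le6C_0\varphi$. Otherwise (10) gives $\rho\le12e\le72eC_0\varphi$. ∎
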